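\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cum}{cum}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title[A logarithmic bias for GMM]{A sharp logarithmic bias for the Arellano--Bond estimator in misspecified dynamic panels}
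\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Galvao and Kato (2014) proved that the fixed effects (FE) estimator of a misspecified panel regression, with $n$ individuals and $T$ periods, converges to a pseudo-true parameter with a bias of order $1/T$ that the half-panel jackknife removes. They left the one-step GMM estimator open. We determine how far their results extend to it. Under their conditions, and whatever the relative size of $n$ and $T$, GMM with all lags as instruments differs from FE by $O_{\Pr}(\log T/T)$ and is therefore consistent. The logarithm cannot be removed. For a fitted AR(1) model, with spectral densities bounded away from zero and individual means having four moments, we find its exact coefficient for every limit of $T/n$. For non-degenerate misspecification, the half-panel jackknife leaves a bias of order $1/T$ when $n\gg T\log T$, and a slowly growing cap on the instrument lags makes the bias larger. We also construct a Gaussian panel in which every Arellano--Bond moment condition holds and yet, when $T/n$ tends to a limit in $(0,1)$, the bias has order $\log T/n$ rather than the classical $1/n$.
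\end{abstract}

\maketitle

\section{Introduction}

The one-step GMM estimator of \citet{AB91} owes much of its popularity to a simple comparison. In a correctly specified panel autoregression with $n$ individuals and $T$ periods, the fixed effects (FE) estimator has a bias of order $1/T$ \citep{N81}. GMM is consistent for fixed $T$, and with i.i.d.\ errors its bias is of order $1/n$ when both dimensions are large \citep{AA03}. Since $n$ usually exceeds $T$, GMM looks like the safer choice.

In applications the autoregression is only an approximation. \citet{GK14} developed a theory for the FE estimator that assumes no model beyond stationarity and weak dependence given the individual effect. The estimator converges to a pseudo-true coefficient $\beta_0$, its bias remains of order $1/T$, and the half-panel jackknife (HPJ) of \citet{DJ15} gives a centered normal limit if $n/T^3\to0$. Their simulations also include GMM, which in one design is considerably more biased than the uncorrected FE estimator. In a footnote to their Section 5.1 they point out that even the consistency of GMM for $\beta_0$ is unknown under joint asymptotics, and they pose its asymptotic behavior as an open problem.

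This paper shows that consistency extends to GMM, while the order of the bias and the jackknife correction do not. There are three main results.

First, under the conditions of \citet{GK14} alone, GMM with all lags as instruments differs from FE by $O_{\Pr}(\log T/T)$. This holds for any fixed number of regressors and needs no restriction on $T/n$ or on the rank of the instruments.

Second, this bound is attained. For a fitted AR(1) model, with spectral densities bounded away from zero and non-zero individual means having four moments, we prove that
\[
\hat\beta_{GMM}-\hat\beta_{FE}=-\{\kappa(0)+\kappa(T/n)\}\frac{\log T}{T}+O_{\Pr}(T^{-1})
\]
if $\limsup T/n<1$, and we find the leading term for all other sequences as well. The function $\kappa$ is explicit. Its value $\kappa(0)$ is a positive multiple of the gap between the sum of the AR($\infty$) coefficients of the pooled process and its first autocorrelation. For $T=o(n)$, any such gap reverses the usual ranking of the two estimators. We deduce a necessary and sufficient growth condition for centered asymptotic normality, and quantify the failure of two standard remedies, the HPJ and a cap on the instrument lags.

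Third, $\kappa(\tau)$ can be positive for every $\tau\in(0,1)$ although all moment conditions used by GMM are valid. With many instruments, a first-stage regression behaves like a population regression that down-weights individuals with high leverage. Moment conditions that hold on average need not survive this reweighting.

The closest earlier result is that of \citet{O08}, who obtained the first autocorrelation as the limit of GMM under misspecification when $n\to\infty$ first and $T\to\infty$ afterwards. The joint asymptotics of \citet{AA03}, and their recent extension by \citet{P26}, require errors that are unpredictable from the past. \citet{L12} studied the FE estimator under a misspecified lag order. Logarithmic factors are familiar from recursive demeaning \citep[see][]{CMS10}, and one appears in an upper bound of \citet{P26}; see Remark \ref{rem:P}. We know of no earlier joint limit theory for the bias of this GMM estimator under general misspecification, and of no earlier stationary example in which a logarithm occurs with valid moments.

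Section \ref{sec:2} defines the estimator and explains where the logarithm comes from. Section \ref{sec:3} contains the upper bound and the exact expansion, and Section \ref{sec:4} their consequences for inference. Section \ref{sec:5} gives the examples and Section \ref{sec:6} concludes. All proofs are in the Appendix.

{\bf Notation}: Bold letters stack individuals, as in $\by_t=(y_{1t},\dots,y_{nt})'$. On $\mathbb R^n$ we use $\langle\bv,\bm w\rangle_n=\bv'\bm w/n$ and its norm $\|\cdot\|_n$. The Euclidean and operator norms are both written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a function $g$ on $[-\pi,\pi]$, $\int g$ is its average, and $\Gamma_l(g)$ is the $l\times l$ Toeplitz matrix of its Fourier coefficients.

{\bf Note on asymptotics}: The data generating process is fixed. Limits are along $n\to\infty$ with $T=T_n\to\infty$, and any further restriction on $T_n$ is stated where it is used.

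\section{Interpretation of the GMM estimator under misspecification}\label{sec:2}

We observe $(y_{it},x_{it})\in\mathbb R\times\mathbb R^p$ for $1\le i\le n$ and $1\le t\le T$. The individual effect $c_i$ is unobserved. Put $\tilde y_{it}=y_{it}-\E[y_{it}\mid c_i]$ and $\tilde x_{it}=x_{it}-\E[x_{it}\mid c_i]$. The pseudo-true parameter of \citet{GK14} and the associated error are
\[
\beta_0=A^{-1}\E[\tilde x_{it}\tilde y_{it}],\qquad A=\E[\tilde x_{it}\tilde x_{it}'],\qquad \epsilon_{it}=\tilde y_{it}-\tilde x_{it}'\beta_0 .
\]

For $1\le t\le T-1$, the forward orthogonal deviations of \citet{ABo95} are
\[
\by_t^*=\sqrt{\theta_t}\Big(\by_t-\frac1{T-t}\sum_{s=t+1}^T\by_s\Big),\qquad \theta_t=\frac{T-t}{T-t+1},
\]
and likewise for the $n\times p$ matrix $\bx_t^*$. Let $V_t\subset\mathbb R^n$ be the span of the instruments for period $t$, let $P_t$ be the orthogonal projection on $V_t$, and let $Q_t=I-P_t$. The one-step GMM estimator is
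\[
\hat\beta_G=\hat A_G^{-1}\frac1{nT}\sum_{t=1}^{T-1}\bx_t^{*\prime}P_t\by_t^*,\qquad \hat A_G=\frac1{nT}\sum_{t=1}^{T-1}\bx_t^{*\prime}P_t\bx_t^* .
\]
Replacing every $P_t$ by $I$ gives the FE estimator $\hat\beta$ and its Gram matrix $\hat A$. Consequently,
\begin{equation}\label{id}
\hat\beta_G-\hat\beta=-\hat A_G^{-1}\frac1{nT}\sum_{t=1}^{T-1}\bx_t^{*\prime}Q_t(\by_t^*-\bx_t^*\hat\beta).
\end{equation}

We say that \emph{all lags are used} if $V_1\subset V_2\subset\cdots$ and $V_t$ contains the columns of $\bx_s$ for $s\le t$ and the vectors $\by_s$ for $1\le s<t$. The \emph{AR(1) fit} is the case
\[
x_{it}=y_{i,t-1},\qquad V_t=\spn(\by_0,\dots,\by_{t-1}).
\]
This is the Arellano--Bond estimator studied by \citet{AA03} and simulated by \citet{GK14}. For the AR(1) fit we write
\[
\mu_i=\E[y_{it}\mid c_i],\qquad u_{it}=y_{it}-\mu_i,\qquad \gamma_0=\E[u_{it}^2].
\]
Then $A=\gamma_0$, and $\beta_0$ is the first autocorrelation of $u_{it}$.

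Here is an informal account of \eqref{id}. Since $\bx_t$ is itself an instrument, $Q_t\bx_t^*$ is, up to a factor, the error in predicting the future mean of the regressor from its past. The past reveals $\mu_i$ up to a variance of order $1/t$, and the future mean deviates from $\mu_i$ with a variance of order $1/(T-t)$. The $t$-th term of \eqref{id} therefore has size
\[
\rho_t=\frac1t+\frac1{T-t},\qquad\text{and}\qquad \sum_{t=1}^{T-1}\rho_t=2\log T+O(1).
\]
In the classical AR(1) model the coefficient of $\rho_t$ cancels. Under misspecification it generally does not.

\section{Asymptotic properties of the GMM estimator}\label{sec:3}

The first three conditions are those of \citet{GK14}.

\begin{description}
\item[(A1)] The arrays $(c_i,\{y_{it},x_{it}\}_{t\ge1})$ are i.i.d.\ over $i$, with $c_i$ in a Polish space. Given $c_i$, the process $\{(y_{it},x_{it})\}_{t\ge1}$ is stationary, and its $\alpha$-mixing coefficients are a.s.\ at most $\alpha(k)$, where $\sum_kk\,\alpha(k)^{\delta/(8+\delta)}<\infty$ for some $\delta>0$.
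\item[(A2)] $\E[|\tilde y_{it}|^{8+\delta}+\|\tilde x_{it}\|^{8+\delta}\mid c_i]$ is a.s.\ bounded by a constant.
\item[(A3)] $A$ is nonsingular.
\end{description}

Set $d_{nT}=nT$ if $\E[\tilde x_{it}\epsilon_{it}\mid c_i]=0$ a.s., and $d_{nT}=n$ otherwise. Proposition 3.1 of \citet{GK14} and its proof show that, under (A1)--(A3),
\begin{equation}\label{GK}
\hat A=A+O_{\Pr}(n^{-1/2}+T^{-1}),\qquad \sqrt{d_{nT}}\,(\hat\beta-\beta_0-b_T)\stackrel d\to N(0,\mathsf V),
\end{equation}
for a deterministic $b_T=O(T^{-1})$ and a matrix $\mathsf V$.

\begin{proposition}\label{upper}
Assume (A1)--(A3), and suppose that all lags are used. For every sequence $T_n\to\infty$, $\hat A_G$ is nonsingular with probability tending to one, and
\[
\hat\beta_G-\hat\beta=O_{\Pr}(\log T/T).
\]
In particular, $\hat\beta_G\stackrel{\Pr}\to\beta_0$.
\end{proposition}

The spaces $V_t$ may contain any further instruments, valid or not. Bounding the terms of \eqref{id} one at a time gives only $T^{-1/2}$. The improvement comes from the exact orthogonality, in every sample, of the residuals $Q_t\by_t$ for different $t$.

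We turn to the matching lower bound, for the AR(1) fit. Let
\[
f_c(\lambda)=\sum_{j\in\mathbb Z}\E[u_{i0}u_{i,|j|}\mid c_i=c]\cos(j\lambda),
\]
which is $2\pi$ times the conditional spectral density. By (A1)--(A2), $f_{c_i}\le\bar b$ a.s.\ for a constant $\bar b$. We add one condition.

\begin{description}
\item[(A4)] $\E[\mu_i^4]<\infty$, and $\inf_\lambda f_{c_i}(\lambda)\ge b$ a.s.\ for a constant $b>0$.
\end{description}

The coefficient of the logarithm involves a reweighted population.

\begin{lemma}\label{fixed}
Assume (A1)--(A4). For each $\tau\in[0,1)$ there is an a.s.\ unique function $W_\tau(c)\in(0,1]$, bounded away from zero, such that
\begin{equation}\label{fp}
W_\tau(c)=\Big(1+\tau\int\frac{f_c}{g_\tau}\Big)^{-1},\qquad g_\tau(\lambda)=\E[W_\tau(c_i)f_{c_i}(\lambda)].
\end{equation}
It satisfies $\E[W_\tau(c_i)]=1-\tau$. The map $\tau\mapsto W_\tau$ is Lipschitz in the supremum norm on compact subsets of $[0,1)$.
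\end{lemma}

One may read $1-W_\tau(c)$ as the leverage of an individual of type $c$ in a regression on $\tau n$ lags. The long-run variance and the innovation variance of a process with spectrum $g_\tau$ are
\[
\omega_\tau^2=g_\tau(0),\qquad \sigma_\tau^2=\exp\Big(\int\log g_\tau\Big).
\]
Define
\begin{equation}\label{kappa}
\kappa(\tau)=\frac{\omega_\tau\{(1-\beta_0)\omega_\tau-\sigma_\tau\}}{\gamma_0}\quad(0\le\tau<1),\qquad \kappa(\tau)=0\quad(\tau\ge1).
\end{equation}
By Lemma \ref{fixed}, $b(1-\tau)\le g_\tau\le\bar b(1-\tau)$. Hence $\kappa$ is continuous on $[0,\infty]$ and Lipschitz on compact subsets of $[0,1)$. Finally, let $\chi=1$ if $\E[\mu_i^2]>0$, and $\chi=0$ otherwise.

\begin{proposition}\label{exact}
Consider the AR(1) fit under (A1)--(A4). For every sequence $T_n\to\infty$,
\begin{equation}\label{main}
\hat\beta_G-\hat\beta=-\frac{\chi\kappa(0)\log\min(n,T)+\kappa(T/n)\log T}{T}+o_{\Pr}\Big(\frac{\log T}T\Big).
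\end{equation}
If $\limsup T/n<1$, the remainder is $O_{\Pr}(T^{-1})$.
\end{proposition}

The bias of $\hat\beta$ is $O(T^{-1})$, so a logarithmic term in \eqref{main} is also the leading bias of $\hat\beta_G$ for $\beta_0$. The first term comes from the early periods, where instruments are few. The second comes from the late periods, where there are about $T$ of them.

Let $\phi_1,\phi_2,\dots$ be the AR($\infty$) coefficients of the pooled spectrum $g_0=\E[f_{c_i}]$. Since $\sigma_0/\omega_0=1-\sum_j\phi_j$,
\begin{equation}\label{k0}
\kappa(0)=\Big(\sum_{j\ge1}\phi_j-\beta_0\Big)\frac{\omega_0^2}{\gamma_0}.
\end{equation}
We call the misspecification \emph{non-degenerate} if $\chi\kappa(0)\ne0$. If $f_c$ does not depend on $c$, then $W_\tau=1-\tau$ and $\kappa(\tau)=(1-\tau)\kappa(0)$ on $[0,1]$. In that case, for $\chi=1$ and $\limsup T/n<1$,
\begin{equation}\label{homog}
\hat\beta_G-\hat\beta=-\kappa(0)\Big(2-\frac Tn\Big)\frac{\log T}T+O_{\Pr}(T^{-1}).
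\end{equation}
Thus the leading bias increases in magnitude with the number of individuals.

\begin{remark}[Relation with \citet{AA03}]
For the AR(1) model with i.i.d.\ errors and $T/n$ converging to a finite limit, they show that $\sqrt{nT}\{\hat\beta_G-\beta_0+(1+\beta_0)/n\}$ is asymptotically centered normal. In that model $g_\tau$ is a multiple of $|1-\beta_0e^{\mathrm i\lambda}|^{-2}$. Then $(1-\beta_0)\omega_\tau=\sigma_\tau$ and $\kappa\equiv0$, so the two results agree.
\end{remark}

\begin{remark}[Relation with \citet{P26}]\label{rem:P}
His Theorem 3 bounds the bias by $q\log T/(nT)$, where $q$ is the largest number of instruments in a period. It allows heteroskedasticity, but the errors must have mean zero given past regressors and instruments. The logarithm in \eqref{main} has a different source. If $\epsilon_{it}$ has mean zero given $c_i$ and the past, then every $f_c$ is a multiple of the same AR(1) spectrum and $\kappa\equiv0$, even under conditional heteroskedasticity.
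\end{remark}

\begin{remark}[Origin of the tools]
The blocking in the proof of Proposition \ref{upper} is of Rademacher--Menshov type. Equations like \eqref{fp}, and their derivation by leaving out one observation, are standard for Gram matrices of mixtures \citep{BC16}. Our bound on the smallest eigenvalue adapts the barrier method of \citet{BSS12} and \citet{SV13}. Inequalities like Lemma \ref{quad} appear in \citet{Y15}. We prove the versions that we use.
\end{remark}

\section{Inference}\label{sec:4}

Throughout this section $x_{it}=y_{i,t-1}$ and (A1)--(A4) hold. The instruments are those of the AR(1) fit, except in Section \ref{sec:cap}.

\subsection{The exact growth condition}

\begin{corollary}\label{iff}
Suppose that $\chi\kappa(0)+\kappa(\tau)\ne0$ for all $\tau\in[0,1]$. Then
\[
\sqrt{d_{nT}}\,(\hat\beta_G-\beta_0)\stackrel d\to N(0,\mathsf V)\quad\text{if and only if}\quad \frac{d_{nT}(\log T)^2}{T^2}\to0 .
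\]
\end{corollary}

The hypothesis holds if the misspecification is non-degenerate and the $f_c$ are proportional to one another, because $\kappa(\tau)$ is then a nonnegative multiple of $\kappa(0)$. When $d_{nT}=nT$, the growth condition is $n=o(T/\log^2T)$. It excludes every sequence with $n\ge T$, which is the setting for which GMM was designed.

\subsection{Half-panel jackknife}

Let $T$ be even. Compute GMM separately on $(y_{i0},\dots,y_{i,T/2})$ and on $(y_{i,T/2},\dots,y_{iT})$, each half using its own lags as instruments. Let $\hat\beta_{G,1/2}$ be $2\hat\beta_G$ minus the average of these two estimates, and define $\hat\beta_{1/2}$ from the FE estimator in the same way. \citet[Section 4.1]{GK14} show that $\sqrt{d_{nT}}(\hat\beta_{1/2}-\beta_0)\stackrel d\to N(0,\mathsf V)$ if $d_{nT}/T^4\to0$.

\begin{proposition}\label{hpj}
(i) If $\limsup T/n<1$, then
\[
\hat\beta_{G,1/2}-\hat\beta_{1/2}=-2\Big\{\kappa\Big(\frac Tn\Big)-\kappa\Big(\frac T{2n}\Big)\Big\}\frac{\log T}T+O_{\Pr}(T^{-1}).
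\]
(ii) If $T\log T/n\to0$, then
\[
T(\hat\beta_{G,1/2}-\hat\beta_{1/2})\stackrel{\Pr}\to-2(1+\chi)\kappa(0)\log2 .
\]
\end{proposition}

Suppose that $\kappa(0)\ne0$, $d_{nT}=nT$ and $T\log T\ll n\ll T^3$. The jackknifed FE estimator is then correctly centered, whereas $\sqrt{nT}\,|\hat\beta_{G,1/2}-\beta_0|\stackrel{\Pr}\to\infty$. Any interval of length $O_{\Pr}\{(nT)^{-1/2}\}$ containing $\hat\beta_{G,1/2}$ has coverage tending to zero, however its standard error is computed.

\subsection{Capping the instrument lags}\label{sec:cap}

Under correct specification, using fewer lags reduces the bias \citep{P26}. Let $\hat\beta_G^{(m)}$ be the estimator whose instruments in period $t$ are the $\min(t,m)$ most recent lags.

\begin{proposition}\label{cap}
Suppose that $\chi=1$, $m\le T$, $m\to\infty$ and $m/n\to0$. Then
\[
\hat\beta_G^{(m)}-\hat\beta=-\{\kappa(0)+o_{\Pr}(1)\}\Big\{\frac1m+\frac{\log(mT)}T\Big\}.
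\]
\end{proposition}

The last factor decreases in $m$ on $[1,T]$ and always exceeds $2\log T/T$. For non-degenerate misspecification and $T=o(n)$, no diverging cap therefore improves on using all lags. A cap $m=o(T/\log T)$ makes the order of the bias strictly larger.

\section{Examples}\label{sec:5}

\subsection{Misspecified lag order}

Let $y_{it}=c_i+\phi_1y_{i,t-1}+\phi_2y_{i,t-2}+v_{it}$ be stationary and causal, with $c_i\sim U(-0.5,0.5)$ independent of i.i.d.\ $t(10)$ errors. This is the AR(2) design of \citet{GK14}. Given $c_i$ the process is geometrically mixing \citep{M88}, so (A1)--(A4) hold, with $\chi=1$ and $d_{nT}=nT$. From \eqref{k0},
\[
\begin{array}{c|ccc}
\phi_1=\phi_2&\beta_0&\omega_0^2/\gamma_0&\kappa(0)\\\hline
0.4&2/3&35/3&14/9\\
-0.4&-2/7&5/21&-6/49
\end{array}
\]
By \eqref{homog}, both designs attain the rate in Proposition \ref{upper}.

The signs agree with the simulations reported by \citet{GK14}. At $n=200$ and $T=24$, the biases of GMM and FE are $-0.312$ and $-0.184$ in the first design, and $0.027$ and $-0.008$ in the second. In the second design the GMM bias at $T=24$ rises from $0.016$ to $0.027$ as $n$ goes from $50$ to $200$, the direction given by the factor $2-T/n$. This comparison is only qualitative, because the $O_{\Pr}(T^{-1})$ term is not negligible at $T=24$.

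\subsection{A logarithmic bias with valid moment conditions}

Fix $\beta\in(-1,1)$ and put $h(\lambda)=\cos2\lambda-\beta\cos\lambda$. Let $c_i=(\mu_i,s_i)$, where $\E[\mu_i^4]<\infty$ and the type $s_i$ is $+$ or $-$ with equal probabilities. Given $c_i$, let $u_{it}$ be a centered stationary Gaussian process with spectrum $f_{s_i}$, where
\[
f_+(\lambda)=\frac{3+h(\lambda)}{|1-\beta e^{\mathrm i\lambda}|^2},\qquad f_-(\lambda)=\frac{7-h(\lambda)}{|1-\beta e^{\mathrm i\lambda}|^2}.
\]
Set $y_{it}=\mu_i+u_{it}$.

\begin{proposition}\label{valid}
For the AR(1) fit to this process, (A1)--(A4) hold and $\beta_0=\beta$. Moreover:
\begin{enumerate}
\item[(i)] $\E[y_{it}\mid y_{i,t-1},c_i]=(1-\beta)\mu_i+\beta y_{i,t-1}$.
\item[(ii)] The errors $\epsilon_{it}$ have constant variance, are serially uncorrelated, and satisfy $\E[y_{is}\epsilon_{it}]=0$ for all $s<t$.
\item[(iii)] If $T/n\to\tau\in(0,1)$, then $(T/\log T)(\hat\beta_G-\beta)\stackrel{\Pr}\to-\kappa(\tau)<0$. In particular, $\sqrt{nT}(\hat\beta_G-\beta)\stackrel{\Pr}\to-\infty$.
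\end{enumerate}
\end{proposition}

By (i), the model is correctly specified in the sense of \citet{GK14}. By (ii), all Arellano--Bond moment conditions hold. So the $1/n$ order of the bias in \citet{AA03} does not follow from those moment conditions, even together with stationarity, conditional normality and geometric mixing.

\section{Concluding remarks}\label{sec:6}

One-step GMM with all lags estimates the same pseudo-true parameter as the FE estimator, and $\log T/T$ is the best possible general bound on their difference. When an AR(1) model serves as an approximation in a long panel, our results favor the jackknifed FE estimator. The exact coefficient has been derived only for the AR(1) fit. We have not studied two-step weighting, or the limit law of GMM around its bias on the $\sqrt{nT}$ scale.

\appendix

\section{Proofs for Section \ref{sec:3}}

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on the data generating process and, where it appears, on a fixed $\eta\in(0,1)$. Suprema over $c$ are essential suprema.

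\subsection{Moment bounds}

The inequality of \citet{D68} states that
\[
|\Cov(\xi,\xi')|\le12\|\xi\|_{L^q}\|\xi'\|_{L^r}\,\alpha^{1-1/q-1/r}\qquad(1/q+1/r<1),
\]
where $\alpha$ is the mixing coefficient between the $\sigma$-fields generated by $\xi$ and $\xi'$. We apply it given $c_i$. Mixing coefficients are nonincreasing and at most one, so we may assume the same of $\alpha(k)$. Put $\bar\alpha(0)=1$ and $\bar\alpha(k)=\alpha(k)^{\delta/(8+\delta)}$. Conditional autocovariances at lag $j$ are then bounded by $C\bar\alpha(|j|)$, and $\sum_j(1+j)\bar\alpha(j)<\infty$.

\begin{lemma}\label{quad}
For the AR(1) fit under (A1)--(A2), let $u=(u_{i0},\dots,u_{iT})'$. Then $\Var(u'Mu\mid c_i)\le C\|M\|_F^2$ for every symmetric $M$.
\end{lemma}

\begin{proof}
With $\Gamma=\Gamma_{T+1}(f_{c_i})$, the variance is
\[
2\tr(M\Gamma M\Gamma)+\sum_{s_1,\dots,s_4}M_{s_1s_2}M_{s_3s_4}\cum(u_{is_1},\dots,u_{is_4}\mid c_i).
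\]
The first term is at most $2\bar b^2\|M\|_F^2$. Order the four indices and let $r$ be the largest gap between consecutive ones. The cumulant is the covariance of the products on the two sides of this gap, minus products of covariances in each of which some pair straddles the gap. It is therefore at most $C\bar\alpha(r)$ in absolute value. Since $3r\ge\max(|s_3-s_1|,|s_4-s_1|)$, its absolute sum over $(s_3,s_4)$ is at most $C\sum_r(1+r)\bar\alpha(r)$, uniformly in $(s_1,s_2)$. Now use $2|M_{s_1s_2}M_{s_3s_4}|\le M_{s_1s_2}^2+M_{s_3s_4}^2$ and symmetry.
\end{proof}

\subsection{Proof of Proposition \ref{upper}}

In the next lemma $\bx_t$ denotes one fixed column of the regressor matrix. A \emph{contrast} is a vector $\sum_sa_s\bx_s$ or $\sum_sa_s\by_s$ whose coefficients are deterministic and sum to zero.

\begin{lemma}\label{blocks}
Suppose that all lags are used, and let $t_0\ge2$. If $\E\|Q_t\bm z\|_n^2\le D\sum_sa_s^2$ for every $t\ge t_0$ and every contrast $\bm z$ with coefficients $a_s$, then, with an absolute constant $C$,
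\[
\E\sum_{t=t_0}^{T-1}\big\{\|Q_t\bx_t^*\|_n^2+|\langle Q_t\bx_t^*,\by_t^*\rangle_n|\big\}\le CD\log T .
\]
\end{lemma}

\begin{proof}
Define
\[
\bv_t=\frac1{T-t}\sum_{s=t+1}^T\bx_s-\frac1t\sum_{s=1}^t\bx_s,\qquad
\bm w_t=\frac1{T-t}\sum_{s=t+1}^T\by_s-\frac1{t-1}\sum_{s=1}^{t-1}\by_s,
\]
and $\be_t=Q_t\by_t=Q_t(\by_t-\by_{t-1})$. Then
\[
Q_t\bx_t^*=-\sqrt{\theta_t}\,Q_t\bv_t,\qquad Q_t\by_t^*=\sqrt{\theta_t}\,(\be_t-Q_t\bm w_t).
\]
By hypothesis, $\E\|Q_t\bv_t\|_n^2\le D\rho_t$, $\E\|Q_t\bm w_t\|_n^2\le2D\rho_t$ and $\E\|\be_t\|_n^2\le2D$. Since $\sum_t\rho_t\le C\log T$, it remains to bound $\E\sum_t|\langle\bv_t,\be_t\rangle_n|$.

For $s<t$ we have $\be_s\in V_{s+1}\subset V_t$ and $\be_t\perp V_t$, so the $\be_t$ are mutually orthogonal. For $s\le t$, the vector $(T-s)\bv_s-(T-t)\bv_t$ is a combination of $\bx_1,\dots,\bx_t$ and so lies in $V_t$. Hence
\[
\langle\bv_t,\be_t\rangle_n=\frac{T-s}{T-t}\,\langle Q_s\bv_s,\be_t\rangle_n .
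\]
Consider the block $J=\{s,\dots,s+L-1\}$ with $L=\lceil\min(s,T-s)/2\rceil$. On $J$ the ratio above is at most 2, and $L\rho_s\le2$. For a suitable choice of signs, orthogonality gives
\[
\sum_{t\in J}|\langle\bv_t,\be_t\rangle_n|\le2\Big\langle Q_s\bv_s,\sum_{t\in J}\pm\be_t\Big\rangle_n\le2\|Q_s\bv_s\|_n\Big(\sum_{t\in J}\|\be_t\|_n^2\Big)^{1/2}.
\]
The expectation is at most $2(D\rho_s\cdot2DL)^{1/2}\le4D$. Partition $\{t_0,\dots,T-1\}$ into consecutive blocks of this form. From one block to the next, either $s$ grows by a factor of at least $3/2$ or $T-s$ is at least halved. There are thus at most $C\log T$ blocks.
\end{proof}

Conditional means cancel in a contrast, and autocovariances are summable. The hypothesis of Lemma \ref{blocks} therefore holds with $t_0=2$ and a constant $D$, and the terms with $t=1$ are $O_{\Pr}(1)$. Applying the lemma to each column gives
\begin{equation}\label{QQ}
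\frac1n\sum_t\bx_t^{*\prime}Q_t\bx_t^*=O_{\Pr}(\log T),\qquad \frac1n\sum_t\bx_t^{*\prime}Q_t\by_t^*=O_{\Pr}(\log T).
\end{equation}
Thus $\hat A_G=\hat A+O_{\Pr}(\log T/T)$, and the proposition follows from \eqref{id} and \eqref{GK}. \qed

\subsection{Proof of Lemma \ref{fixed}}

For a function $z(c)$ bounded away from zero and infinity, put
\[
\Phi(z)(c)=\int\frac{f_c}{\E[f_{c_i}/z(c_i)]}.
\]
The map $\Phi$ is monotone and homogeneous of degree one, and $\E[\Phi(z)/z]=1$. With $z=1/W$, equation \eqref{fp} reads $z=1+\tau\Phi(z)$.

The iterates $z^{(0)}=1$, $z^{(j+1)}=1+\tau\Phi(z^{(j)})$ increase, so
\[
\tau=\E[(z^{(j+1)}-1)/z^{(j)}]\ge1-\E[1/z^{(j)}].
\]
It follows that $\Phi(z^{(j)})\le\bar b/\{b(1-\tau)\}$. The iterates therefore converge to a bounded solution $z_\tau$, and $\E[1/z_\tau]=1-\tau$.

Next we show that, for bounded $z\ge1$,
\begin{equation}\label{stab}
\sup_c|z-1-\tau\Phi(z)|\le\Delta\quad\Longrightarrow\quad\sup_c|z/z_\tau-1|\le\Delta .
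\end{equation}
Let $r=\sup z/z_\tau$. Monotonicity and homogeneity give $z\le1+\Delta+r(z_\tau-1)$, that is, $z/z_\tau\le r+(1+\Delta-r)/z_\tau$. As $z_\tau$ is bounded, $r>1+\Delta$ would contradict the definition of $r$. The same argument with the infimum gives $\inf z/z_\tau\ge1-\Delta$. Uniqueness is the case $\Delta=0$. The Lipschitz property follows by taking $z=z_{\tau'}$ and $\Delta=|\tau-\tau'|\sup\Phi(z_{\tau'})$. \qed

\subsection{From sample projections to weighted population projections}

From now on $x_{it}=y_{i,t-1}$ and (A1)--(A4) hold. We drop the index $i$ for a generic individual. A \emph{linear form} is a random variable $v=\sum_{s=0}^Ta_sy_s$ with deterministic coefficients, and $\bv$ is the vector of its $n$ copies. Put $|v|=\E[v^2]^{1/2}$ and
\[
(v,w)_\tau=\E[W_\tau(c)vw].
\]
Fix $1\le l\le t$. Let $Q$ take residuals from $\by_{t-l},\dots,\by_{t-1}$ in $\mathbb R^n$, and let $Q^\tau$ take residuals from $y_{t-l},\dots,y_{t-1}$ with respect to $(\cdot,\cdot)_\tau$.

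\begin{lemma}\label{transfer}
If $\tau=l/n\le1-\eta$, then for all linear forms $v$ and $w$,
\[
\E\big|\langle Q\bv,\bm w\rangle_n-(Q^\tau v,w)_\tau\big|\le Cn^{-1/2}|v|\,|w| .
\]
\end{lemma}

\begin{proof}
The left side is at most $2|v||w|$, so we may take $n$ large. By polarization we may take $w=v$. If $v$ is in the span of the instruments, both terms vanish. Otherwise let $X\in\mathbb R^{l+1}$ be the Gram--Schmidt orthonormalization of $(y_{t-l},\dots,y_{t-1},v)$ in $L^2$. Then $\E[XX']=I$, and it suffices to treat the case where $v$ is the last coordinate of $X$.

{\bf Step 1} (quadratic forms). Write $X=\mu a+Lu$ with deterministic $a$ and $L$. From
\[
I=\E[\mu^2]aa'+L\Gamma_{T+1}(g_0)L'
\]
we get $\E[\mu^2]\|a\|^2\le1$ and $\|L\|^2\le1/b$. By (A4), $\E[\mu^4]\|a\|^4\le C$. Let $G_c=L\Gamma_{T+1}(f_c)L'$, so that $\|G_c\|\le C$. Expanding $X$ and using Lemma \ref{quad}, we find for deterministic $z$ and symmetric $M$ that
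\begin{equation}\label{qf}
\E[(z'X)^4]\le C\|z\|^4,\qquad \E[\{X'MX-\tr(G_cM)\}^2]\le Cn\|M\|^2 .
\end{equation}
Since $f_c\ge(b/\bar b)g_0$, we also have, for positive semidefinite $M$,
\begin{equation}\label{lowtr}
\tr(G_cM)\ge(b/\bar b)(\tr M-\|M\|).
\end{equation}

{\bf Step 2} (smallest eigenvalue). Let $H_j=\sum_{i\le j}X_iX_i'$. We claim that, for some constant $\vartheta>0$,
\begin{equation}\label{lmin}
\Pr\{\lambda_{\min}(H_{n-1})<\vartheta n\}\le Ce^{-n/C}.
\end{equation}
Let $N=\lfloor(1-\eta/2)n\rfloor$, so that $(l+1)/N\le1-\eta/3$ for large $n$. For a $\vartheta$ to be chosen, let $U=(H_N+\vartheta nI)^{-1}$. Let $U_1$ be the same matrix with $X_1$ omitted, and $q=X_1'U_1X_1$. Since $X_1'UX_1=q/(1+q)$ and $\sum_{i\le N}X_i'UX_i\le l+1$, we have $\E[1/(1+q)]\ge\eta/3$.

By the Sherman--Morrison formula, $0\le\tr U_1-\tr U\le1/(\vartheta n)$. Thus $\tr U$ has bounded differences, and its variance is at most $1/(\vartheta^2n)$. With \eqref{qf} and \eqref{lowtr}, this gives $\E[\{(b/\bar b)\E\tr U-q\}_+]\le C/(\vartheta\sqrt n)$. Hence
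\[
\frac\eta3\le\frac1{1+(b/\bar b)\E\tr U}+\frac C{\vartheta\sqrt n}.
\]
For large $n$ we obtain $\E\tr U\le K-1$, where $K=1+6\bar b/(b\eta)$ does not depend on $\vartheta$. By McDiarmid's inequality, $\Pr(\tr U>K)\le e^{-2\vartheta^2n}$.

On the event $\tr U\le K$ we add the remaining rows one at a time. Starting from $a_N=-\vartheta n$, we maintain a number $a_j$ such that $B=(H_j-a_jI)^{-1}$ is positive definite with $\tr B\le K$. By \eqref{qf} and Minkowski's inequality, $\E[(X'B^2X)^2]\le C(\tr B^2)^2$ for fixed $B$. The Paley--Zygmund inequality shows that $X'B^2X\ge\tr B^2/2$ with probability at least $2p_0$, for a constant $p_0>0$. Let $K'=K/p_0$. By Markov's inequality, the event
\[
X_{j+1}'B^2X_{j+1}\ge\tfrac12\tr B^2,\qquad X_{j+1}'BX_{j+1}\le K'
\]
has conditional probability at least $p_0$. Call it a success. Put $a_{j+1}=a_j+h_0$ after a success, with $h_0=1/\{4(1+K')\}$, and $a_{j+1}=a_j$ otherwise.

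To check that the requirement is preserved, let $B_+=(H_{j+1}-a_jI)^{-1}$. Then $B_+\le B$, which settles the case of a failure. After a success, $\tr B_+\le\tr B-2h_0\tr B^2$. The eigenvalues of $B_+^{-1}$ are at least $1/K\ge2h_0$, so $B_+^{-1}-h_0I$ is positive definite and
\[
\tr(B_+^{-1}-h_0I)^{-1}\le\tr B_++2h_0\tr B_+^2\le\tr B\le K .
\]
There are at least $\eta n/3$ steps from $N$ to $n-1$. By Azuma's inequality, at least $p_0\eta n/6$ of them succeed, except with exponentially small probability. The choice $\vartheta=h_0p_0\eta/12$ gives $a_{n-1}\ge\vartheta n$ and proves \eqref{lmin}.

{\bf Step 3} (the inverse Gram matrix). Let $S=H_n/n$, $R=(S+I/n)^{-1}$ and $\bar R=\E R$. Let $R_i$ be $R$ with $X_i$ omitted, and $q_i=X_i'R_iX_i/n$. Since $\|R\|\le\|R_i\|\le n$, \eqref{lmin} gives $\E\|R_i\|^4\le C$. The matrix
\[
R_i-R=\frac{R_iX_iX_i'R_i}{n(1+q_i)}
\]
is positive semidefinite with trace at most $\|R_i\|$. This identity, \eqref{qf} and the Efron--Stein inequality give, for fixed $\|z\|=1$ and fixed symmetric $G$ with $\|G\|\le C$,
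\begin{equation}\label{ES}
\|\bar R-\E R_1\|\le C/n,\qquad \Var(z'Rz)\le C/n,\qquad \E[\{\tr G(R_1-\bar R)\}^2]\le Cn .
\end{equation}
Define
\[
W(c)=\{1+\tr(G_c\bar R)/n\}^{-1},\qquad \Omega=\E[W(c)XX'].
\]
Then $1/C\le W\le1$ and $\|\Omega^{-1}\|\le C$. As $R_1$ is independent of $(c_1,X_1)$, \eqref{qf} and \eqref{ES} show that $\Delta_1=(1+q_1)^{-1}-W(c_1)$ satisfies $\E[\Delta_1^2]\le C/n$. Moreover,
\[
I-\bar R/n=\E[RS]=\E\Big[\frac{R_1X_1X_1'}{1+q_1}\Big]=\E[R_1]\,\Omega+\E[\Delta_1R_1X_1X_1'].
\]
Apply H\"older's inequality with exponents $(2,4,4)$ to the bilinear forms of the last matrix. By \eqref{qf}, its norm is at most $Cn^{-1/2}$. Therefore
\begin{equation}\label{DE}
\|\bar R-\Omega^{-1}\|\le Cn^{-1/2}.
\end{equation}

{\bf Step 4} (identification of $W$). Let $g=\E[W(c)f_c]$, so that $g\ge1/C$. Write $G_c^\circ$ and $\Omega^\circ$ for the leading $l\times l$ blocks. The matrix $\Omega^{-1}-\mathrm{diag}\{(\Omega^\circ)^{-1},0\}$ has rank one and bounded norm. Changing basis back to the instruments, and then removing a second rank-one term of bounded norm, we get
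\begin{align*}
\tr(G_c\Omega^{-1})&=\tr\{G_c^\circ(\Omega^\circ)^{-1}\}+O(1)\\
&=\tr\big[\Gamma_l(f_c)\{\Gamma_l(g)+\E[W\mu^2]\,\iota\iota'\}^{-1}\big]+O(1)\\
&=\tr\{\Gamma_l(f_c)\Gamma_l(g)^{-1}\}+O(1),
\end{align*}
uniformly in $c$, where $\iota$ is the vector of ones.

Let $M_g$ be convolution on $\ell^2(\mathbb Z)$ with the Fourier coefficients $\hat g_j$ of $g$, and let $J$ project on $l$ consecutive coordinates. Then
\[
\Gamma_l(f_c)-\Gamma_l(f_c/g)\Gamma_l(g)=JM_{f_c/g}(I-J)M_gJ .
\]
The Frobenius norm of this matrix is at most $\sup(f_c/g)\,(\sum_j|j|\hat g_j^2)^{1/2}\le C$. Multiplying by $\Gamma_l(g)^{-1}$ and taking traces gives $\tr\{\Gamma_l(f_c)\Gamma_l(g)^{-1}\}=l\int f_c/g+O(\sqrt l)$. With \eqref{DE}, we conclude that
\[
1/W=1+\tau\Phi(1/W)+O(n^{-1/2})
\]
uniformly in $c$. By \eqref{stab}, $\sup|W-W_\tau|\le Cn^{-1/2}$. Thus \eqref{DE} also holds with $\Omega_\tau=\E[W_\tau(c)XX']$ in place of $\Omega$.

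{\bf Step 5} (residuals). Let $\hat r$, $r$ and $\hat s$ be the last diagonal entries of $R$, $\Omega_\tau^{-1}$ and $S$. Then $\E[(\hat r-r)^2]\le C/n$, $r\ge1$, $\E[\hat s^2]\le C$ and $(Q^\tau v,v)_\tau=1/r$. Minimizing over vectors $z$ with last coordinate one,
\[
\|Q\bv\|_n^2=\min z'Sz\le\min z'(S+I/n)z=1/\hat r\le\hat s+1 .
\]
Hence $\E|1/\hat r-1/r|\le\E[(\hat s+1)|\hat r-r|]\le Cn^{-1/2}$. When $\lambda_{\min}(S)\ge\vartheta$, the two minima differ by at most $\hat s/(\vartheta n)$. By \eqref{lmin} and the Cauchy--Schwarz inequality, the complementary event contributes an exponentially small amount to their expected difference. The lemma follows.
\end{proof}

\subsection{The population projections}

For $k\ge1$, let
\[
F=\frac1k\sum_{s=t}^{t+k-1}y_s,\qquad F^+=\frac1k\sum_{s=t+1}^{t+k}y_s,\qquad \rho=\frac1l+\frac1k .
\]

\begin{lemma}\label{pop}
Uniformly in $l,k\ge1$ and $\tau\in[0,1-\eta]$, both $(Q^\tau F,F)_\tau$ and $(Q^\tau F,F^+)_\tau$ equal $\omega_\tau^2(\chi/l+1/k)+O(\rho^2)$, and
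\[
(Q^\tau F,y_t)_\tau=\sigma_\tau\omega_\tau(\chi/l+1/k)+O(\rho^2).
\]
\end{lemma}

\begin{proof}
Drop the subscript $\tau$, and let $\|\cdot\|$ denote the norm of $(\cdot,\cdot)$. In this inner product $u_s$ is a stationary sequence with spectrum $g$, orthogonal to $\mu$. Embed it isometrically in a two-sided stationary sequence orthogonal to $\mu$, and shift time so that $t=0$.

{\bf Step 1} (factorization). The function $g$ belongs to the set of even functions bounded below by $b\eta$ whose Fourier coefficients satisfy $|\hat g_j|\le C\bar\alpha(|j|)$. This set is compact in the Banach algebra with norm $\sum_j(1+|j|)|\hat g_j|$. In that algebra the spectrum of a function is its range, so $g\mapsto\log g$ is continuous on the set by the holomorphic functional calculus (the Wiener--L\'evy theorem). Let $\ell_j$ be the Fourier coefficients of $\log g$, and put
\[
\psi(z)=\exp\Big(\frac{\ell_0}2+\sum_{j\ge1}\ell_jz^j\Big)=\sum_{j\ge0}\psi_jz^j,\qquad \frac\sigma{\psi(z)}=1-\sum_{j\ge1}\phi_jz^j .
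\]
Then $\sum_{j\ge1}j(|\psi_j|+|\phi_j|)\le C$, $\psi_0=\sigma$, $\psi(1)=\omega$ and $|\psi(e^{\mathrm i\lambda})|^2=g(\lambda)$. For an orthonormal sequence $\zeta_s$,
\[
u_s=\sum_{j\ge0}\psi_j\zeta_{s-j}=\sigma\zeta_s+\sum_{j\ge1}\phi_ju_{s-j}.
\]

{\bf Step 2} (known mean). Let $\Pi$ take residuals from $\mathcal H=\spn(u_{-l},\dots,u_{-1})$, and put $\bar u=F-\mu$. With $\Psi_j=\sum_{i<j}\psi_i$, we have $\sum_j|\Psi_j-\omega|\le C$ and $\Psi_k=\omega+O(1/k)$. Also
\[
k\,\Pi\bar u=\sum_{s=0}^{k-1}\Psi_{k-s}\zeta_s+\pi,
\]
where $\pi$ lies in the closed span of $\{\zeta_s:s<0\}$, is orthogonal to $\mathcal H$, and has norm at most $\sum_jj|\psi_j|$. It follows that $\|k\Pi\bar u\|^2=k\omega^2+O(1)$, that $(k\Pi\bar u,u_s)=O(1)$ for all $s\ge0$, and that
\[
(k\Pi\bar u,u_0)=\sigma\Psi_k+\sum_{j>l}\phi_j(\pi,u_{-j})=\sigma\omega+O(\rho).
\]
Since $F^+-F=(u_k-u_0)/k$, this proves the lemma for $\chi=0$.

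{\bf Step 3} (unknown mean). Let $\chi=1$, so that $\nu=(\mu,\mu)\ge1/C$. Let $\xi\in\mathcal H$ satisfy $(\xi,u_s)=1$ for $-l\le s\le-1$. Its coefficient vector is $\Gamma^{-1}\iota$, where $\Gamma=\Gamma_l(g)$. We have $\Gamma\iota=\omega^2\iota-d$ for a vector $d$ with $\sum_s|d_s|\le\sum_j|j||\hat g_j|$. Hence $\Gamma^{-1}\iota=\omega^{-2}(\iota+\Gamma^{-1}d)$ has uniformly bounded entries, and
\[
\|\xi\|^2=\omega^{-2}(l+d'\Gamma^{-1}\iota)=l/\omega^2+O(1),\qquad \|\xi\|^2\ge l/\bar b .
\]
Boundedness of the entries also gives $\sup_s|(\xi,u_s)|\le C$ and $\sum_{s\ge0}|(\xi,u_s)|\le C$. In particular,
\[
(\xi,u_0)=\sum_{j\ge1}\phi_j(\xi,u_{-j})=\sum_{j\ge1}\phi_j+O(1/l)=1-\sigma/\omega+O(1/l).
\]

The vector $r=\mu/\nu-\xi$ is orthogonal to $y_{-l},\dots,y_{-1}$, and together with them it spans $\spn(\mu)\oplus\mathcal H$. For $v$ and $w$ in the span of the $u_s$, we thus have
\[
(Q^\tau(\mu+v),\mu+w)=(\Pi v,w)+\frac{\{1-(\xi,v)\}\{1-(\xi,w)\}}{1/\nu+\|\xi\|^2}.
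\]
The reciprocal of the denominator is $\omega^2/l+O(l^{-2})$. The factor $1-(\xi,\cdot)$ equals $1+O(1/k)$ at $F-\mu$ and at $F^+-\mu$, and it equals $\sigma/\omega+O(1/l)$ at $u_0$. Adding these terms to those of Step 2 completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{exact}}

Let $N_t=\langle Q_t\bx_t^*,\by_t^*-\beta_0\bx_t^*\rangle_n$ and $D_t=\|Q_t\bx_t^*\|_n^2$. By \eqref{id},
\begin{equation}\label{ratio}
T(\hat\beta_G-\hat\beta)=-\frac{\sum_tN_t-(\hat\beta-\beta_0)\sum_tD_t}{\hat A-T^{-1}\sum_tD_t}.
\end{equation}

Suppose that period $t$ uses the $l\le(1-\eta)n$ most recent lags, and let $k=T-t$. We have $x_t^*=\sqrt{\theta_t}(y_{t-1}-F)$, $y_t^*=\sqrt{\theta_t}(y_t-F^+)$ and $1-\theta_t\le\rho$. Lemma \ref{pop} gives
\begin{equation}\label{rem}
\begin{split}
(Q^\tau x_t^*,y_t^*-\beta_0x_t^*)_\tau&=-\theta_t\,(Q^\tau F,\;y_t-F^++\beta_0F)_\tau\\
&=\gamma_0\kappa(\tau)(\chi/l+1/k)+r_\tau(l,k),\qquad |r_\tau(l,k)|\le C\rho^2 .
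\end{split}
\end{equation}
Apply Lemma \ref{transfer} with $v=\sqrt{\theta_t}(l^{-1}\sum_{j=1}^ly_{t-j}-F)$ and $w=y_t^*-\beta_0x_t^*$. Here $v$ differs from $x_t^*$ by a combination of instruments, $|v|^2\le\bar b\rho$, and $|w|\le C$. We obtain
\begin{equation}\label{one}
\E\big|N_t-\gamma_0\kappa(l/n)(\chi/l+1/k)-r_{l/n}(l,k)\big|\le C\sqrt{\rho/n},\qquad \E D_t\le\bar b\rho .
\end{equation}
For the AR(1) fit, $l=t$ and $\rho=\rho_t$.

{\bf Case 1}: $\limsup T/n<1$. We have $\sum_t\rho_t^2=O(1)$ and $\sum_t\sqrt{\rho_t/n}=O(\sqrt{T/n})$. The Lipschitz property of $\kappa$ gives
\[
\sum_{t=1}^{T-1}\kappa(t/n)\Big(\frac\chi t+\frac1{T-t}\Big)=\{\chi\kappa(0)+\kappa(T/n)\}\sum_{t=1}^{T-1}\frac1t+O(T/n).
\]
Thus $\sum_tN_t=\gamma_0\{\chi\kappa(0)+\kappa(T/n)\}\log T+O_{\Pr}(1)$. By \eqref{GK}, \eqref{QQ} and \eqref{ratio},
\begin{equation}\label{lin}
T(\hat\beta_G-\hat\beta)=-\frac1{\gamma_0}\sum_tN_t+O_{\Pr}\Big(\frac{\log T}{\sqrt n}+\frac{\log^2T}T\Big).
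\end{equation}
The last term is $o_{\Pr}(1)$, which proves \eqref{main} with remainder $O_{\Pr}(T^{-1})$.

{\bf Case 2}: $\liminf T/n\ge1$. Now $\kappa(T/n)\to0$ and $\log\min(n,T)=\log n+o(1)$. Fix $\eta$ and let $l_0=\lfloor(1-\eta)n\rfloor$. For large $n$ we have $T-l_0\ge\eta n/2$, and \eqref{one} gives
\[
\sum_{t\le l_0}N_t=\gamma_0\chi\kappa(0)\log n+O_{\Pr}(1).
\]
For $t>l_0$, the space $V_t$ contains the $l_0$ most recent lags. Lemma \ref{transfer} and the bound $g_\tau\le\bar b(1-\tau)$ show that every contrast satisfies
\[
\E\|Q_t\bm z\|_n^2\le\{\bar b(1-l_0/n)+Cn^{-1/2}\}\sum_sa_s^2\le2\bar b\eta\sum_sa_s^2
\]
for large $n$. By Lemma \ref{blocks}, $\E\sum_{t>l_0}|N_t|\le C'\eta\log T$, where $C'$ does not depend on $\eta$. Since $\eta$ is arbitrary, $\sum_tN_t=\gamma_0\chi\kappa(0)\log n+o_{\Pr}(\log T)$. Now \eqref{GK}, \eqref{QQ} and \eqref{ratio} give \eqref{main}.

Every subsequence has a further subsequence in one of the two cases, so \eqref{main} holds in general. \qed

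\section{Proofs for Sections \ref{sec:4} and \ref{sec:5}}

\subsection{Proof of Corollary \ref{iff}}

Let $L_n=\sqrt{d_{nT}}\log T/T$. If $L_n\to0$, the convergence follows from \eqref{GK} and Proposition \ref{upper}. Otherwise, pass to a subsequence along which $L_n\to L\in(0,\infty]$ and $T/n\to\tau\in[0,\infty]$. Since $d_{nT}\le nT$, we have $T/\log^2T=O(n)$, and hence $\log\min(n,T)/\log T\to1$. By \eqref{GK} and \eqref{main},
\[
\sqrt{d_{nT}}(\hat\beta_G-\beta_0)=Z_n-\{\chi\kappa(0)+\kappa(\tau)+o_{\Pr}(1)\}L_n,\qquad Z_n\stackrel d\to N(0,\mathsf V).
\]
The constant in braces is non-zero, since $\kappa(\tau)=\kappa(1)$ for $\tau\ge1$. The right side therefore diverges or has a limit with non-zero mean. \qed

\subsection{Proof of Proposition \ref{hpj}}

By stationarity, Proposition \ref{exact} applies to each half with $T/2$ in place of $T$. This gives (i).

For (ii) we first show that the sum of the remainders in \eqref{rem} converges. Since $|W_\tau-1|\le C\tau$, the minima $(Q^\tau v,v)_\tau$ and $(Q^0v,v)_0$ differ by at most $C\tau|v|^2$. Polarization and the Lipschitz property of $\kappa$ give $|r_\tau(l,k)-r_0(l,k)|\le C\tau$. Hence
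\[
\sum_t|r_{t/n}(t,T-t)-r_0(t,T-t)|\le C\sum_t\min(T/n,\rho_t^2)\to0 .
\]
For fixed $l$, $r_0(l,k)$ has a limit as $k\to\infty$, because $F$ and $F^+$ converge to $\mu$ in $L^2$. For fixed $k$, it has a limit as $l\to\infty$, because after the time shift in the proof of Lemma \ref{pop} the instrument spaces increase, so that their projections converge strongly. Split $\sum_tr_0(t,T-t)$ at $T/2$. The bound $|r_0(l,k)|\le C\min(l,k)^{-2}$ and dominated convergence show that this sum has a finite limit.

Replacing $\kappa(t/n)$ by $\kappa(0)$ in the sum of \eqref{one} costs $O(T\log T/n)=o(1)$, and the stochastic error is $O_{\Pr}(\sqrt{T/n})$. By \eqref{lin}, there is a constant $C_0$, depending only on the data generating process, such that
\[
T(\hat\beta_G-\hat\beta)=-(1+\chi)\kappa(0)\log T+C_0+o_{\Pr}(1).
\]
Apply this to the full panel and to both halves. The constant $C_0$ cancels in the jackknife, leaving $-2(1+\chi)\kappa(0)\{\log T-\log(T/2)\}+o_{\Pr}(1)$. \qed

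\subsection{Proof of Proposition \ref{cap}}

The identity \eqref{ratio} does not require nested instruments, and \eqref{one} applies with $l=\min(t,m)$. Let $\bar\rho=1/m+\log(mT)/T$, so that $\bar\rho\to0$ and $T\bar\rho\to\infty$. With $\rho=1/l+1/(T-t)$,
\[
\sum_t\rho=T\bar\rho+O(1),\qquad \sum_t\rho^2=O(1+T/m^2),\qquad \sum_t\sqrt{\rho/n}=O(T/\sqrt{nm}).
\]
The last two sums are $o(T\bar\rho)$, and $\kappa(l/n)\to\kappa(0)$ uniformly in $t$. Hence $\sum_tN_t=\{\gamma_0\kappa(0)+o_{\Pr}(1)\}T\bar\rho$ and $\sum_tD_t=O_{\Pr}(T\bar\rho)$. Substitute these in \eqref{ratio}. \qed

\subsection{Proof of Proposition \ref{valid}}

Since $|h|<2$, we have $1/4\le f_+<f_-$. Given $c_i$, the process is one of two stationary Gaussian ARMA(1,2) processes, and it is geometrically mixing \citep{M88}. So (A1)--(A4) hold.

The pooled spectrum is $g_0=5/|1-\beta e^{\mathrm i\lambda}|^2$. Hence $\beta_0=\beta$, and $\epsilon_{it}=u_{it}-\beta u_{i,t-1}$ is unconditionally white noise with variance 5. As $u_{is}=\sum_{j\ge0}\beta^j\epsilon_{i,s-j}$ and $\E[\epsilon_{it}\mid c_i]=0$, (ii) follows.

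Given $c_i$ with $s_i=\pm$, the autocovariances of $\epsilon_{it}$ are $\mp\beta/2$ at lag one, $\pm1/2$ at lag two, and zero at longer lags. Thus $\E[u_{i,t-1}\epsilon_{it}\mid c_i]=\mp\beta/2\pm\beta/2=0$. Conditional normality gives (i), and $d_{nT}=nT$.

Let $\tau\in(0,1)$. By \eqref{fp}, the weight depends only on the type, and $f_+<f_-$ implies $W_\tau(+)>W_\tau(-)$. Therefore
\[
g_\tau=\frac{a_0+a_1h}{|1-\beta e^{\mathrm i\lambda}|^2},\qquad a_0=\frac{3W_\tau(+)+7W_\tau(-)}2,\qquad a_1=\frac{W_\tau(+)-W_\tau(-)}2>0 .
\]
We have $\int h=0$ and $\int\log|1-\beta e^{\mathrm i\lambda}|=0$, so Jensen's inequality gives $\sigma_\tau^2\le a_0$. On the other hand, $(1-\beta)^2\omega_\tau^2=a_0+a_1(1-\beta)>a_0$. By \eqref{kappa}, $\kappa(\tau)>0$, while $\kappa(0)=0$. Finally, \eqref{GK} gives $\hat\beta-\beta=O_{\Pr}(T^{-1})$, and (iii) follows from Proposition \ref{exact}. \qed

\end{document}
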